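# VolRidge: Harmonic-Mean Guarantees for k-Sparse Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $k$-sparse ridge regression can be approximated when the features are strongly correlated. The beam search in OKRidge attains a fraction $1-e^{-m_{2k}/M_1}$ of the optimal decrease in loss. Here $m_{2k}$ is the smallest $2k$-sparse eigenvalue of the regularized Gram matrix and $M_1$ is its largest diagonal entry. We replace $M_1$ by $H_k$, the largest *harmonic mean* of the eigenvalues of a $k\times k$ principal submatrix. It never exceeds $M_1$ and can be smaller by an arbitrary factor. For every fixed $\varepsilon>0$, we attain the fraction $(1-\varepsilon)\rho(m_{2k}/H_k)$ in deterministic polynomial time, for an explicit function with $\rho(x)>1-e^{-x}$ and $\rho(1)=1$. The method searches a nonconvex version of the saddle point relaxation and rounds the result by volume sampling. Unless P = NP, this guarantee cannot be improved by more than a factor $27/25$, and no smaller power mean can replace the harmonic mean.

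## 1 Introduction

Our subject is the selection of a few features from a library of highly correlated candidates, as in the discovery of differential equations from data. The underlying problem is

$$\min_\beta\ \|y-X\beta\|_2^2+\lambda_2\|\beta\|_2^2\quad\text{subject to}\quad\|\beta\|_0\le k, \tag{1}$$

with $X\in\mathbb R^{n\times p}$ and $\lambda_2>0$. We measure a solution by how much it lowers the loss compared with $\beta=0$.

Guarantees for heuristic methods depend on $A=X^TX+\lambda_2I$. Elenberg et al. [3] obtain the factor $1-e^{-m_{2k}/M_{2k}}$, where $m_{2k}$ and $M_{2k}$ are the extreme $2k$-sparse eigenvalues of $A$. Liu, Rosen, Zhong and Rudin [1, Theorem 3.4] improve this for beam search to $1-e^{-m_{2k}/M_1}$, where $M_1=\max_jA_{jj}$. Both factors tend to zero as a single latent factor in the data grows stronger. Rounding methods [10, 15] tolerate strong factors when the rank or the effective dimension of the data is small compared with $k$. That condition fails when the features also carry independent noise and $\lambda_2$ is small.

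We seek a guarantee that tolerates both. The number $M_1$ bounds the arithmetic mean of the eigenvalues of every principal submatrix $A_S$. We show that it suffices to bound their harmonic mean:

$$H_k:=\max_{|S|=k}\frac{k}{\operatorname{tr}A_S^{-1}},\qquad \lambda_2\le m_{2k}\le H_k\le M_1\le M_{2k}.$$

A few very large eigenvalues hardly affect $H_k$. For example, let $k=10$, and let $A$ have unit diagonal and all other entries $0.9$. The factor in [1] is below $0.096$, while ours exceeds $0.76$.

Our contributions are as follows.

(1) We prove an unbiased rounding theorem whose variance is controlled by $H_k$ (Theorem 3.1). It extends the saddle point lower bound of [1] to shifts larger than $\lambda_{\min}(A)$ (Theorem 3.2).

(2) Our main result is an algorithm, VolRidge, whose guarantee improves that of [1] both in the parameter and in the function applied to it (Theorem 3.3). We also bound the gap of the original saddle point relaxation (Theorem 3.4).

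(3) We show that beam search of any fixed width has no guarantee of this kind (Proposition 4.2), and that the dependence on $H_k$ is nearly optimal (Theorem 4.3).

## 2 Preliminary: The Perspective Relaxation

Appendix A reviews earlier work, and Appendix B states the known results we use. Throughout, the data are rational, $1\le k\le p$, and $b:=X^Ty\ne0$. As in [1], we drop the constant $y^Ty$ and write

$$\mathcal L(\beta)=\beta^TA\beta-2b^T\beta .$$

We pad $A_S^{-1}$ with zeros to size $p\times p$. The best solution on a support $S$ is $A_S^{-1}b$, with loss $-f(S)$, where $f(S):=b^TA_S^{-1}b$. An optimal solution $\beta^*$ of (1) satisfies

$$\mathrm{OPT}:=-\mathcal L(\beta^*)=b^T\beta^*=\beta^{*T}A\beta^*>0.$$

We set $m_{2k}=\min\{v^TAv:\|v\|_2=1,\ \|v\|_0\le2k\}$. The parameters in [1] refer to the Hessian $2A$, which does not change their ratios.

Minimizing the perspective terms gives the squared $k$-support norm [5, 6], with the convention $0/0=0$:

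$$N(u):=\min\Big\{\sum_j u_j^2/z_j:\ z\in[0,1]^p,\ \sum_jz_j\le k\Big\}.$$

For $0\le m\le d$, define

$$\Psi_{m,d}(u):=2b^Tu-u^T(A-mI)u-d\,N(u).$$

Let $\mu\in[\lambda_2,\lambda_{\min}(A)]$. By Theorem 3.1 of [1] and strong duality, the optimal value of the saddle point formulation of [1] is

$$\mathcal L_{\rm saddle}(\mu)=-\max_u\Psi_{\mu,\mu}(u)\le\mathcal L(\beta^*).$$

## 3 Methodology

We first show how to round a dense vector. We then use the rounding to prove a lower bound, and finally search for a vector at which the rounded loss and the lower bound are close. All proofs are in Appendix C.

### 3.1 Rounding by Volume Sampling

Define

$$\overline M(m):=\min\Big\{\big(1+\tfrac1k\big)H_k,\ \ M_1+\tfrac mk,\ \ H_k+m\Big\}.$$

Call $(m,M)$ *admissible* if $0\le m\le m_{2k}$ and $M\ge\overline M(m)$. This implies $M>m$.

Given $u$ with more than $k$ nonzero entries, let $z$ attain $N(u)$. We draw a $k$-subset $S$ of $\operatorname{supp}(u)$ with

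$$\Pr(S)\ \propto\ \det(A_S)\prod_{j\in S}w_j,\qquad w_j:=\frac{z_j}{M-mz_j}. \tag{2}$$

**Theorem 3.1.** *Let $(m,M)$ be admissible and $Q=A-mI$. For every $u$ there is a random $k$-sparse vector $\hat u$ with*

$$\mathbb E\hat u=u,\qquad \mathbb E[\hat u^TA\hat u]\le u^TQu+MN(u). \tag{3}$$

*For rational $u\neq0$, $m$ and $M$, a deterministic polynomial-time procedure $\mathrm{Round}(u,m,M)$ returns a set $S$ with $|S|\le k$ and*

$$f(S)\ge\frac{(b^Tu)^2}{u^TQu+MN(u)}. \tag{4}$$

The procedure runs for any $M>m\ge0$. Admissibility is needed only for the guarantee.

### 3.2 Lower Bound beyond the Smallest Eigenvalue

The lower bound of [1] requires $A-mI\succeq0$, which forces $m\le\lambda_2$ when $p>n$. One correction term allows any $m\le m_{2k}$. Below, $\mathrm{SumTop}_k$ denotes the sum of the $k$ largest terms.

**Theorem 3.2.** *Let $(m,M)$ be admissible with $m>0$, and let $Q=A-mI$. For every $u\in\mathbb R^p$ and every $k$-sparse $\beta$,*

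$$\mathcal L(\beta)\ge-u^TQu-(M-m)N(u)-2(b-Qu)^T\beta+m\|\beta\|_2^2. \tag{5}$$

*Consequently,*

$$\mathcal L(\beta^*)\ge-u^TQu-\tfrac1m\mathrm{SumTop}_k\big(\{(b-Qu)_j^2\}\big)-(M-m)N(u).$$

The first two terms of the last bound form the function $h$ of [1], now with a possibly indefinite $Q$.

### 3.3 Local Search with an Enlarged Penalty

Fix $\varepsilon\in(0,1)$, and put $\delta=\varepsilon/8$ and $t=\varepsilon/16$. VolRidge tries every pair

$$m=M_1(1-\delta)^i\ge\frac{\lambda_2}2,\qquad \tau=(1-\delta)^l\ge\frac{\lambda_2}{8M_1},$$

with integers $i\ge0$ and $l\ge1$. For each pair it sets

$$d=m/\tau,\qquad M=d(1+\tau^2)/2,\qquad\Psi=\Psi_{m,d},$$

so that $m<M<d$. To *rescale* a vector means to replace it by its multiple with the largest value of $\Psi$. Each pair is processed in three steps.

1. Choose $j$ maximizing $|b_j|$, and let $u$ be the rescaled unit vector $e_j$.
2. Find $v$ that maximizes the concave function $\Phi_u(v):=\Psi(v)-m\|v-u\|_2^2$ up to additive error $t^2\Psi(u)/2$. If $\Phi_u(v)\ge(1+t^2/2)\Psi(u)$, replace $u$ by the rescaled $v$ and repeat this step.
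3. Compute $S=\mathrm{Round}(u,m,M)$.

The output is $\hat\beta=A_S^{-1}b$ for the best set found. The algorithm does not need to know $m_{2k}$ or $H_k$.

#### 3.3.1 Provable Guarantee

For $x\in(0,1]$, define

$$\rho(x):=1-\Big(1-\frac{x}{1+\sqrt{1-x^2}}\Big)^2 .$$

This function is increasing, $\rho(1)=1$, and $\frac{25}{27}x\le\rho(x)\le x$ (Lemma C.1).

**Theorem 3.3 (Main theorem).** *VolRidge runs in time polynomial in the input length and $1/\varepsilon$. Its output is $k$-sparse and satisfies*

$$\mathcal L(\beta^*)\le\mathcal L(\hat\beta)\le(1-\varepsilon)\,\rho(\gamma)\,\mathcal L(\beta^*),\qquad \gamma:=\frac{m_{2k}}{\overline M(m_{2k})}\ \ge\ \frac{k}{k+1}\cdot\frac{m_{2k}}{H_k}.$$

*On every instance with $k\ge4$, we have $\rho(\gamma)>1-e^{-m_{2k}/M_1}$.*

For fixed $\varepsilon$, the factor $k/(k+1)$ can be removed. If $k<4/\varepsilon$, enumerate all supports. Otherwise run VolRidge with accuracy $\varepsilon/2$. By Lemma C.1, the resulting factor is at least $(1-\varepsilon)\rho(m_{2k}/H_k)$.

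#### 3.3.2 Guarantees from Convex Relaxations

The same rounding bounds the gap of the relaxation in [1]. It also gives a guarantee that does not involve $m_{2k}$.

**Theorem 3.4.** *Each of the following is achieved by a $k$-sparse $\hat\beta$ computable in time polynomial in the input length and $1/\varepsilon$.*

*(a) Given a rational $\mu\in[\lambda_2,\lambda_{\min}(A)]$,*

$$\mathcal L(\hat\beta)\le(1-\varepsilon)\,\frac{k}{k+1}\cdot\frac{\mu}{H_k}\,\mathcal L_{\rm saddle}(\mu).$$

*(b) With $m^*:=\beta^{*T}A\beta^*/\|\beta^*\|_2^2$,*

$$\mathcal L(\hat\beta)\le(1-\varepsilon)\,\frac{m^*}{m^*+H_k}\,\mathcal L(\beta^*).$$

## 4 Examples and Hardness

We examine how much the new guarantee gains (Sections 4.1 and 4.2) and how much room it leaves (Section 4.3).

### 4.1 Evaluating the Guarantee on Designs with Latent Factors

**Proposition 4.1.** *Let $\Pi$ be an orthogonal projection of $\mathbb R^n$ whose kernel has dimension $r<k$. Suppose that, for some $\eta>0$ and $\zeta\in[0,1)$, all $2k$-sparse $v$ satisfy*

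$$(1-\zeta)\eta\|v\|_2^2\le\|\Pi Xv\|_2^2\le(1+\zeta)\eta\|v\|_2^2 .$$

*Then, for every $\lambda_2>0$,*

$$\gamma\ge\frac{k-r}{k+1}\cdot\frac{1-\zeta}{1+\zeta}.$$

As an example, let $X=Z+F$, where $Z$ has independent standard Gaussian entries and $F$ is any fixed matrix of rank $r$. Let $\Pi$ remove the column space of $F$. The hypothesis holds with high probability once $n-r\ge C\zeta^{-2}k\log(ep/k)$, for an absolute constant $C$ [19, Chapter 9].

For $r\ll k$ and small $\zeta$, our factor is therefore close to $1$, for every response $y$ and every scale of $F$. The factor in [1] tends to $0$ as $F$ is scaled up. For $p>n$ and small $\lambda_2$, the rank exceeds $k$ and Theorem 3.4(a) is nearly vacuous, so this example needs the extension in Theorem 3.2.

### 4.2 Comparing with Beam Search

The beam search of [1] with width $\omega$ extends each current solution by the $\omega$ unused coordinates with the largest scores $(\nabla_j\mathcal L)^2/A_{jj}$. No analysis of that algorithm can give Theorem 3.3.

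**Proposition 4.2.** *For all integers $k\ge3$, $\omega\ge1$ and $L\ge1$, there is an instance with $\gamma\ge(k-2)/(k+1)$ on which beam search of width $\omega$ attains at most a fraction $3k/L^2$ of $\mathrm{OPT}$.*

### 4.3 Assessing How Far the Guarantee Is from Optimal

**Theorem 4.3.** *Fix rational $x\in(0,1)$ and $\varepsilon>0$. Consider instances with $\lambda_2=1$ and $n\le(1-x)k$, all of which satisfy $m_{2k}/H_k\ge\lambda_2/H_k\ge x$. Unless P = NP, no polynomial-time algorithm finds a $k$-sparse $\hat\beta$ with $\mathcal L(\hat\beta)\le(x+\varepsilon)\mathcal L(\beta^*)$ on all of them.*

This has three consequences, assuming P ≠ NP.

- On the class $\lambda_2/H_k\ge x$, the approximation threshold is exactly $x$. It is approached by Theorem 3.4(a), with enumeration for small $k$.
- On the class $m_{2k}/H_k\ge x$, the threshold lies between $\rho(x)\ge\frac{25}{27}x$ and $x$.
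- The harmonic mean cannot be replaced by a power mean of order $-a$ with $a>1$, even at the cost of a constant factor. On the instances above, at least $xk$ eigenvalues of each $A_S$ equal $1$, so that mean is at most $x^{-1/a}$. The resulting guarantee $\Omega(x^{1/a})$ would exceed $x$ for small $x$.

**Limitations of VolRidge.** We do not close the gap between $\rho(x)$ and $x$. The parameter $H_k$ is a worst case over supports, so it equals $M_1$ if some $k$ columns of maximal norm are orthogonal. In that case only the improvement from $1-e^{-x}$ to $\rho(x)$ remains. We have not optimized the running time or run experiments.

## 5 Conclusion

The approximability of sparse ridge regression is controlled by the ratio of the smallest sparse eigenvalue to the harmonic mean of the sparse eigenvalues. In particular, each latent factor costs roughly one feature of the budget, however strong it is.

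# Appendix

## A Related Work

**Heuristic Methods:** Das and Kempe [2] introduced the submodularity ratio and proved the factor $1-e^{-m_{2k}}$ for forward regression with unit-norm features. The analyses in [3] and [1] follow this line. The exponential form is optimal for general weakly submodular functions given by a value oracle [4], and we avoid it by using the quadratic structure. Step 2 of VolRidge is the concave-convex procedure [22]. Searching on a modified objective is the idea of non-oblivious local search [23], and extra ridge regularization is used for sparse optimization in [16].

**Relaxation and Rounding:** Randomized rounding of the perspective relaxation appears in [7, 8], and rank-dependent gap bounds appear in [9]. Yi and Li [10] obtain the ratio $k/(k-r+1)$ when $r=\operatorname{rank}X\le k$, and give a second algorithm without this restriction. Their ratios concern the loss including $y^Ty$. If only the rank is known, their dependence on $k$ and $r$ is slightly better than the factor $(k-r)/(k+1)$ from Theorem 3.4(a). Unbiased sparsification goes back to Maurey [21], whose variance bound involves column norms.

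**Volume Sampling:** Volume sampling was introduced in [11]. The expected inverse of the sampled submatrix is computed in [12] for fixed size and in [13] for random size. The closest precedents for Theorem 3.1 are [14, 15], which round experimental design relaxations with determinantal distributions. Distribution (2) is a fixed-size version of the one in [15], with rescaled weights.

Problem (1) can be written as a Bayesian C-optimal design problem. For the loss including $y^Ty$, [15] then gives the ratio $1+8D/k+8\sqrt{\ln(k/D)/k}$, provided the effective dimension $D$ of the fractional solution is at most $k/4$. The new points in Theorem 3.1 are that its hypotheses involve only $k\times k$ submatrices, that it needs no such smallness condition, and that $A-mI$ may be indefinite.

**Hardness:** Lin, Mirrokni and Woodruff [17] prove a barrier in terms of the restricted condition number for algorithms that may exceed the sparsity budget, under a small-set expansion hypothesis. Theorem 4.3 concerns exact sparsity and reduces from [18].

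## B Background Concepts

**Fact B.1 ($k$-support norm [5, 6]).** The function $N$ is convex and homogeneous of degree two. It satisfies $N(u)\ge\|u\|_2^2$, with equality for $k$-sparse $u$. If $\|u\|_0>k$, a minimizer is $z_j=\min\{1,|u_j|/c\}$, where $c$ is chosen so that $\sum_jz_j=k$. It can be computed by sorting.

**Fact B.2 (Principal minors [12, Lemmas 3.2 and 3.3]).** Let $K=U\operatorname{diag}(\nu)U^T\succ0$ with $U$ orthogonal. Let $\sigma_s$ be the elementary symmetric polynomial of degree $s$, and let $\nu_{-i}$ be $\nu$ without its $i$-th entry. Then

$$\sum_{|S|=s}\det K_S=\sigma_s(\nu),\qquad\sum_{|S|=s}\det(K_S)K_S^{-1}=U\operatorname{diag}\big(\sigma_{s-1}(\nu_{-i})\big)U^T .$$

We use the conventions $\sigma_0=1$ and $\sigma_{-1}=0$. We also use Newton's inequality $\sigma_s\sigma_{s-2}\le\sigma_{s-1}^2$ for positive arguments.

**Fact B.3 (Linear equations [18]).** Fix $\delta\in(0,1/2)$. Given a linear system with integer coefficients, it is NP-hard to distinguish two cases:

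- YES: some integer assignment satisfies at least a fraction $1-\delta$ of the equations.
- NO: no real assignment satisfies more than a fraction $\delta$.

## C Derivations and Proofs

### C.1 Proof of Theorem 3.1

Suppose first that $u$ is $k$-sparse. Take $\hat u=u$ and $S=\operatorname{supp}(u)$. Then (3) follows from $M>m$, and (4) follows from the Cauchy–Schwarz inequality $f(S)\,u^TAu\ge(b^Tu)^2$.

Otherwise, delete the coordinates outside $\operatorname{supp}(u)$, so that all $z_j$ and $w_j$ are positive. Every remaining $k$-set $S$ still satisfies

$$A_S\succeq mI,\qquad A_{jj}\le M_1\ \ (j\in S),\qquad\operatorname{tr}A_S^{-1}\ge k/H_k. \tag{6}$$

Let $W=\operatorname{diag}(w)$ and $K=W^{1/2}AW^{1/2}=U\operatorname{diag}(\nu)U^T$. Write $\sigma_s=\sigma_s(\nu)$. Under (2), $\Pr(S)=\det K_S/\sigma_k$. For the analysis, also draw a $(k-1)$-set $T$ with $\Pr(T)=\det K_T/\sigma_{k-1}$. Define

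$$C=\mathbb E[A_S^{-1}],\qquad\theta=\frac{\sigma_k}{\sigma_{k-1}},\qquad\pi_j=\Pr(j\in S),\qquad\pi'_j=\Pr(j\in T).$$

We bound $C^{-1}$ in terms of $\theta$, and then prove $\theta\le1$ by comparing $S$ with $T$.

*Step 1: Bound on $C^{-1}$.* Fix $i$ and put $a_s=\sigma_s(\nu_{-i})$, so that $\sigma_s=a_s+\nu_ia_{s-1}$. Newton's inequality gives

$$a_k\sigma_{k-1}=a_ka_{k-1}+\nu_ia_ka_{k-2}\le a_ka_{k-1}+\nu_ia_{k-1}^2=a_{k-1}\sigma_k. \tag{7}$$

By Fact B.2, the eigenvalue of $(\mathbb E[K_S^{-1}])^{-1}$ on the $i$-th column of $U$ is

$$\frac{\sigma_k}{a_{k-1}}=\nu_i+\frac{a_k}{a_{k-1}}\le\nu_i+\theta .$$

Since $C=W^{1/2}\mathbb E[K_S^{-1}]W^{1/2}$, we conclude that $C\succ0$ and

$$C^{-1}\preceq A+\theta W^{-1}. \tag{8}$$

*Step 2: Inclusion probabilities.* The entry $(KK_S^{-1})_{jj}$ equals $1$ if $j\in S$ and $0$ otherwise. Fact B.2 therefore gives

$$\pi_j=1-\sum_iU_{ji}^2\frac{\sigma_k(\nu_{-i})}{\sigma_k},\qquad\pi'_j=1-\sum_iU_{ji}^2\frac{\sigma_{k-1}(\nu_{-i})}{\sigma_{k-1}}.$$

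By (7), and because $|S|-|T|=1$,

$$\pi_j-\pi_j'\ge0,\qquad\sum_j(\pi_j-\pi_j')=1. \tag{9}$$

*Step 3: Proof that $\theta\le1$.* Let $c_j=C_{jj}>0$. For $j\in S$, Cramer's rule gives $(K_S^{-1})_{jj}=\det K_{S\setminus j}/\det K_S$. Hence

$$c_j=\frac{w_j}{\sigma_k}\sum_{|T|=k-1,\ j\notin T}\det K_T=\frac{w_j(1-\pi_j')}{\theta}.$$

For $j\in S$, (6) gives $m(A_S^{-1})_{jj}\le1$ and $(A_S^{-1})_{jj}\ge1/A_{jj}\ge1/M_1$. Taking expectations in these bounds and in the trace bound of (6),

$$mc_j\le\pi_j\le M_1c_j,\qquad\sum_jc_j\ge k/H_k. \tag{10}$$

Suppose that $\theta>1$. Substituting $w_j=z_j/(M-mz_j)$ in the formula for $c_j$ yields

$$c_j(M-mz_j)<z_j(1-\pi'_j)\quad\text{for all }j. \tag{11}$$

We draw three conclusions from (9)–(11), using $z_j\le1$ and $\sum_jz_j=\sum_j\pi_j=k$.

(i) We have
$$Mc_j<z_j(1-\pi_j'+mc_j)\le z_j+(\pi_j-\pi_j').$$
Summing gives $Mk/H_k<k+1$.

(ii) Since $m\le M_1$, we have
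$$\pi_j(M-mz_j)<M_1z_j(1-\pi_j')\le z_j(M_1-m\pi_j').$$
Thus $M\pi_j<M_1z_j+m(\pi_j-\pi_j')$. Summing gives $Mk<M_1k+m$.

(iii) We have $(M-m)c_j<z_j$. Summing gives $M-m<H_k$.

Together these say that $M<\overline M(m)$, contrary to admissibility. So $\theta\le1$. Since $W^{-1}=M\operatorname{diag}(z)^{-1}-mI$, inequality (8) gives

$$u^TC^{-1}u\le u^TQu+MN(u). \tag{12}$$

*Step 4: The estimator.* Put $\hat u=A_S^{-1}C^{-1}u$. This vector is supported on $S$ and has mean $u$. Since $A_S^{-1}AA_S^{-1}=A_S^{-1}$, we get $\mathbb E[\hat u^TA\hat u]=u^TC^{-1}u$, which proves (3). By Cauchy–Schwarz,

$$\mathbb Ef(S)=b^TCb\ge\frac{(b^Tu)^2}{u^TC^{-1}u}.$$

With (12), this proves (4) in expectation.

*Step 5: Derandomization.* We have $\det\big((A+bb^T)_S\big)=\det(A_S)(1+f(S))$. Let $J$ be the set of indices already included and $R$ the set of undecided indices. For any $B\succ0$, the sum

$$\sum_{J\subseteq S\subseteq J\cup R,\ |S|=k}\det(B_S)\prod_{j\in S}w_j$$

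equals $\det(B_J)\prod_{j\in J}w_j$ times the coefficient of $\xi^{k-|J|}$ in

$$\det\big(I+\xi W_R(B_{RR}-B_{RJ}B_{JJ}^{-1}B_{JR})\big).$$

It can thus be computed exactly in polynomial time. The ratio of these sums for $B=A+bb^T$ and $B=A$ is the conditional expectation of $1+f(S)$. We decide the indices one at a time, always taking a feasible branch with the largest conditional expectation. The final set satisfies (4). ∎

### C.2 Proof of Theorem 3.2

Take $\hat u$ from Theorem 3.1. It is $k$-sparse, so Fact B.1 and Jensen's inequality give $\mathbb E\|\hat u\|_2^2=\mathbb EN(\hat u)\ge N(u)$. With (3),

$$\mathbb E[\hat u^TQ\hat u]\le u^TQu+(M-m)N(u).$$

The vector $\beta-\hat u$ is $2k$-sparse and $m\le m_{2k}$. Therefore

$$0\le\mathbb E\big[(\beta-\hat u)^TQ(\beta-\hat u)\big]\le\beta^TQ\beta-2u^TQ\beta+u^TQu+(M-m)N(u).$$

Substituting this bound on $\beta^TQ\beta$ into $\mathcal L(\beta)=\beta^TQ\beta+m\|\beta\|_2^2-2b^T\beta$ gives (5). Minimizing the right side of (5) over $k$-sparse $\beta$ gives the second statement. ∎

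### C.3 Proof of Theorem 3.3

Let $\chi(\tau)=2\tau/(1+\tau^2)$. This is an increasing bijection of $(0,1]$ with inverse $x\mapsto x/(1+\sqrt{1-x^2})$. Hence $\rho(\chi(\tau))=\tau(2-\tau)$.

**Lemma C.1.** *The function $\rho$ is increasing, and for $x,c\in(0,1]$,*

$$\tfrac{25}{27}x\le\rho(x)\le x,\qquad\frac1{\rho(x)}\le\frac1x+\frac14,\qquad\rho(cx)\ge c^2\rho(x).$$

*Proof.* With $x=\chi(\tau)$, direct calculation gives

$$\frac{\rho}{x}=1-\frac{\tau(1-\tau)^2}2,\qquad\frac1\rho-\frac1x=\frac{(1-\tau)^2}{2(2-\tau)},\qquad\frac{\mathrm d\log\rho}{\mathrm d\log x}=\frac{2(1+\tau^2)}{2+\tau-\tau^2}.$$

These quantities lie in $[25/27,1]$, $[0,1/4]$ and $(0,2]$, respectively. ∎

We first analyze a grid pair for which $(m,M)$ is admissible, and then show that the grid contains a suitable pair. Let $Q=A-mI$, and let $u$ be the vector at which the search stops.

*Step 1: The stopping point.* Since $d>m$, every $v$ satisfies $v^TQv+dN(v)\ge v^TAv$. Rescaling is therefore well defined, and it never decreases $\Psi$. Put $q=u^TQu$, $R=dN(u)$ and $P=\Psi(u)>0$. Because $u$ has been rescaled,

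$$P=b^Tu=q+R,\qquad(b-Qu)^Tu=R,\qquad u^TAu\le P. \tag{13}$$

The stopping rule gives $\max_v\Phi_u(v)\le(1+t^2)P$.

*Step 2: Upper bound on $\mathrm{OPT}$.* Let $g=\tau\beta^*$ and $v=u+t(g-u)$. Convexity gives $N(v)\le(1-t)N(u)+t\|g\|_2^2$. Expanding $\Phi_u(v)$ and using (13),

$$\Phi_u(v)\ge P+t\big[2(b-Qu)^Tg-d\|g\|_2^2-R\big]-t^2(g-u)^TA(g-u).$$

Moreover, $(g-u)^TA(g-u)\le2\tau^2\mathrm{OPT}+2P$. Comparing with the stopping rule,

$$2(b-Qu)^Tg-d\|g\|_2^2\le R+3tP+2t\tau^2\mathrm{OPT}.$$

Divide by $\tau$, and use $d\tau=m$ and $\tau\le1$:

$$2(b-Qu)^T\beta^*-m\|\beta^*\|_2^2\le\frac{R+3tP}\tau+2t\,\mathrm{OPT}.$$

Now apply (5) with $\beta=\beta^*$. Since $M-m=d(1-\tau)^2/2$, we obtain

$$(1-2t)\,\mathrm{OPT}\le V+\frac{3tP}\tau,\qquad V:=P-R+\frac{(1-\tau)^2}2R+\frac R\tau. \tag{14}$$

*Step 3: Comparison with the rounded solution.* By (4), $f(S)\ge P^2/D$, where

$$D:=q+MN(u)=P-\frac{1-\tau^2}2R .$$

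We have $0<u^TAu\le D\le P$, so $f(S)\ge P$. Our choice of $M$ makes $R$ cancel in the following combination:

$$(2-\tau)D+\tau V=2P+\frac{(1-\tau)R}2\Big[-(2-\tau)(1+\tau)+2+\tau(1-\tau)\Big]=2P.$$

Two real numbers with sum $2P$ have product at most $P^2$. Hence $\tau(2-\tau)V\le P^2/D\le f(S)$. Multiplying (14) by $\tau(2-\tau)$ gives

$$(1-2t)\,\tau(2-\tau)\,\mathrm{OPT}\le f(S)+6tP\le(1+6t)f(S).$$

Since $(1-2t)/(1+6t)\ge1-8t$,

$$f(S)\ge(1-\varepsilon/2)\,\rho(\chi(\tau))\,\mathrm{OPT}. \tag{15}$$

*Step 4: A suitable grid pair.* The grid contains some $m\in[(1-\delta)m_{2k},m_{2k}]$. Note that $\lambda_2/(2M_1)\le\gamma<1$. Let $\tau=(1-\delta)^l$ for the smallest $l\ge1$ with $\chi(\tau)\le(1-\delta)\gamma$.

Since $\chi(1)=1$ and $\chi(c\tau')\ge c\chi(\tau')$ for $c\in(0,1]$, minimality of $l$ gives $\chi(\tau)\ge(1-\delta)^2\gamma$. Thus $\tau\ge\chi(\tau)/2\ge\lambda_2/(8M_1)$, so $\tau$ is on the grid. The pair $(m,M)$ is admissible, because

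$$M=\frac m{\chi(\tau)}\ge\frac{m_{2k}}\gamma=\overline M(m_{2k})\ge\overline M(m).$$

Lemma C.1 gives $\rho(\chi(\tau))\ge(1-\delta)^4\rho(\gamma)\ge(1-\varepsilon/2)\rho(\gamma)$. With (15), this proves the approximation guarantee.

*Step 5: Running time.* The grid has polynomial size. For any grid pair, the search starts with $\Psi(u)\ge\|b\|_\infty^2/(M_1+d)$, and every $v$ satisfies

$$\Phi_u(v)\le\Psi(v)\le2b^Tv-\lambda_2\|v\|_2^2\le\|b\|_2^2/\lambda_2 .$$

Each repetition multiplies $\Psi(u)$ by at least $1+t^2/2$. There are therefore $O\big(t^{-2}\log(p(M_1+d)/\lambda_2)\big)$ repetitions.

The function $\Phi_u$ is concave, since it equals $-v^TAv-dN(v)$ plus an affine function. Its maximizer and all iterates lie in the ball of radius $2\|b\|_2/\lambda_2$. The ellipsoid method [20] reaches the required accuracy in polynomial time.

On that ball, the functions $\Phi_u$ have a common Lipschitz bound of polynomial bit length, and the error tolerance never decreases. We may therefore round every $v$ to one fixed dyadic grid, which keeps all bit lengths polynomial.

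*Step 6: Comparison with [1].* Put $x=m_{2k}/M_1$. By definition, $1/\gamma\le1/x+1/k$. For $k\ge4$, Lemma C.1 gives

$$\frac1{\rho(\gamma)}\le\frac1x+\frac12<\frac12\coth\frac x2+\frac12=\frac1{1-e^{-x}}.\qquad∎$$

### C.4 Proof of Theorem 3.4

In both parts we try every integer power $M$ of $1+\varepsilon/2$ in $[\lambda_2,4M_1]$ that exceeds $m$, and keep the best result. One of these values lies in $[\overline M(m),(1+\varepsilon/2)\overline M(m)]$, and we analyze that one. The concave functions below can be maximized within a factor $1-\varepsilon/2$ as in Step 5 of Appendix C.3.

**Part (a).** Take $m=\mu$, so that $Q\succeq0$. Let $u$ approximately maximize $\Psi_{\mu,\mu}$. By (4) and $M\ge\mu$,

$$f(S)\ge\frac\mu M\cdot\frac{(b^Tu)^2}{u^TQu+\mu N(u)}\ge\frac\mu M\,\Psi_{\mu,\mu}(u).$$

The claim follows from $\overline M(\mu)\le(1+1/k)H_k$ and $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$.

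**Part (b).** Take $m=0$, so that $\overline M(0)=H_k$. Let $u$ approximately maximize $\Psi_{0,M}$. By (4), $f(S)\ge\Psi_{0,M}(u)$. Optimizing over multiples of $\beta^*$ shows that

$$\max\Psi_{0,M}\ge\frac{\mathrm{OPT}^2}{\mathrm{OPT}+M\|\beta^*\|_2^2}=\frac{m^*}{m^*+M}\,\mathrm{OPT}.$$

The claim follows from $M\le(1+\varepsilon/2)H_k$. ∎

### C.5 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** The matrix $A$ is the sum of $X^T\Pi X+\lambda_2I$ and a positive semidefinite matrix of rank at most $r$. Hence $m_{2k}\ge(1-\zeta)\eta+\lambda_2$. By Weyl's inequality, each $k\times k$ principal submatrix has at least $k-r$ eigenvalues that are at most $(1+\zeta)\eta+\lambda_2$. Therefore

$$\gamma\ge\frac{m_{2k}}{k+1}\min_{|S|=k}\operatorname{tr}A_S^{-1}\ge\frac{k-r}{k+1}\cdot\frac{(1-\zeta)\eta+\lambda_2}{(1+\zeta)\eta+\lambda_2}\ge\frac{k-r}{k+1}\cdot\frac{1-\zeta}{1+\zeta}.\qquad∎$$

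**Proposition 4.2.** Let $n=2$, $\lambda_2=1$ and $y=(L,0)^T$. Take $k+\omega$ decoy columns equal to $(1/L,0)^T$, and two further columns $(1/2,\pm L)^T$. Since $X$ has rank $2$, every $k$-set has $\operatorname{tr}A_S^{-1}\ge k-2$. As $m_{2k}\ge1$, we get $\gamma\ge(k-2)/(k+1)$.

The ridge fit on $s<k$ decoys has residual $(a,0)^T$ with $a=L/(1+s/L^2)>0$. Each unused decoy then has score $4a^2/(L^2+1)$. The other two columns have the smaller score $4a^2/(4L^2+5)$. More than $\omega$ decoys remain unused, so by induction beam search selects only decoys.

Decoys have $b_j=1$, and $A\succeq I$, so any $k$ of them lower the loss by at most $k$. Putting the coefficient $L/3$ on each of the other two columns lowers it by $L^2/3$. ∎

### C.6 Proof of Theorem 4.3

If $\lambda_2=1$ and $n\le(1-x)k$, then each $k\times k$ submatrix $A_S$ has at least $k-n\ge xk$ eigenvalues equal to $1$. Hence $1/H_k\ge x$.

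The reduction creates useful features that share a large unwanted component. Cancelling that component costs one feature for each violated equation of a linear system.

*Step 1: Sparse solutions of a linear system.* Let $Ev=c$ be a system of $r$ equations from Fact B.3. By repeating all equations equally often, we may assume that $r$ exceeds any given constant.

Let $B$ be an integer matrix that is a positive multiple of the orthogonal projection onto $\operatorname{range}(E)^\perp$, and let $g=Bc$. Both are computable in polynomial time. We have $B\xi=g$ exactly when $\xi=c-Ev$ for some real $v$. Thus, in the YES case, some solution has $\|\xi\|_0\le\delta r$. In the NO case, every solution has $\|\xi\|_0\ge(1-\delta)r$.

Let the integer $a\ge1$ bound all entries of $B$ and $g$ in absolute value, and put $L=(ra^2)^r$. Take any set $J$ of columns of $B$, and pass to a maximal independent subset. Hadamard's inequality gives two alternatives.

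- If $g$ is outside the span of these columns, its squared distance to the span is a ratio of positive integer Gram determinants. It is therefore at least $1/L$.
- If $g$ is in the span, Cramer's rule gives a solution of $B\xi=g$ supported in $J$, with entries at most $\sqrt L$ in absolute value. Its norm is at most $\sqrt{rL}\le L$.

*Step 2: The regression instance.* Set $n=r+1$, $k=\lceil n/(1-x)\rceil$, $\lambda_2=1$, and

$$X=\begin{pmatrix}\mathbf 1_k^T/k&0\\ Lg\mathbf 1_k^T&-kL^2B\end{pmatrix},\qquad y=\begin{pmatrix}k\\0\end{pmatrix}.$$

The instance has polynomial bit length. Write $\beta=(\alpha,\xi)\in\mathbb R^k\times\mathbb R^r$ and $s=\sum_j\alpha_j$. Then

$$-\mathcal L(\beta)=2s-\frac{s^2}{k^2}-\|\alpha\|_2^2-\|\xi\|_2^2-L^2\|sg-kLB\xi\|_2^2 .$$

*Step 3: The YES case.* Choose $\xi^0$ with $B\xi^0=g$, $\|\xi^0\|_0\le\delta r$ and $\|\xi^0\|_2\le L$. Let $\alpha$ be a $0/1$ vector with $s=k-\lfloor\delta r\rfloor$ ones, and let $\xi=s\xi^0/(kL)$. Then $\beta$ is $k$-sparse, the last term vanishes, and $\|\xi\|_2\le1$. So

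$$\mathrm{OPT}\ge s-2\ge k-\delta r-2 .$$

*Step 4: The NO case.* Let $\beta$ be $k$-sparse. If $\|\xi\|_0\ge(1-\delta)r$, then

$$-\mathcal L(\beta)\le\sum_j(2\alpha_j-\alpha_j^2)\le\|\alpha\|_0\le k-(1-\delta)r.$$

Otherwise, $g$ is outside the span of the columns used by $\xi$. Step 1 then gives $L^2\|sg-kLB\xi\|_2^2\ge s^2$, so $-\mathcal L(\beta)\le2s-s^2\le1$. Since $k\ge r+1$, both cases give $\mathrm{OPT}\le k-(1-\delta)r$.

*Step 5: The gap.* As $r\to\infty$, the ratio of the NO bound to the YES bound tends to

$$\frac{x+\delta(1-x)}{1-\delta(1-x)}.$$

For small $\delta$ and large $r$, the ratio is below $x+\varepsilon$. An algorithm with factor $x+\varepsilon$ would then distinguish the two cases of Fact B.3. ∎
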